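\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}
\newcommand{\vb}{\bar v}
\newcommand{\cA}{(\mathcal A)}
\newcommand{\cB}{(\mathcal B)}

\begin{document}
\title[A Politician's Mechanism: A Short Proof]{A Politician's Optimal Mechanism
for a Given Coalition Rule: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agenda-setter offers a public good to privately informed agents with
type-dependent outside options and needs the consent of a coalition. Theorem~1 of
Valvassori Bolg\`e (2024) states that the optimal dominant-strategy mechanism
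exists, is unique, and maximizes a virtual surplus defined by a distribution on
the binding participation constraints. I give a short proof for any given
coalition rule that can admit each agent whatever the others report. It assumes
independent types, densities bounded away from zero, and a strictly concave
benefit with a growth bound. It uses no optimal control, multiplier rule or
minimax theorem. The distribution is conditional on the other agents' reports,
and virtual surplus is maximized over monotone allocations. An example shows that
neither qualification can be dropped. If the agenda-setter also optimizes over
report-dependent coalitions, the statement is false for every quota short of
unanimity.
\end{abstract}
\maketitle

\section{Introduction}

This paper returns to the public-good problem of \citet{vb}, henceforth VB. One
agent sets the agenda. Everyone else must be induced to report truthfully, but
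only the members of a winning coalition must prefer the proposal to the status
quo. VB's main theorem, Theorem~1, says that there is a unique optimum and
characterizes it by two conditions. A distribution $\gamma$ is carried by the
coalition's binding participation constraints, and the allocation maximizes the
virtual surplus associated with $\gamma$.

The difficult part is to produce $\gamma$. I choose it to make the maximal
virtual surplus as small as possible. Mixing it with any other distribution cannot
lower that maximum. Mixing it with a point mass at the worst-off type then shows
that it already sits on the worst-off types. Existence, uniqueness and both
directions of the characterization follow from this fact and one accounting
identity.

The proof covers any number of agents, any quota and any given coalition rule that
can admit each agent whatever the others report, with or without VB's anonymity
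requirement. It needs densities bounded away from zero, which VB's assumptions
imply, and a growth bound on the benefit, which VB uses tacitly. It does not need
log-concavity, implementability of the reservation utilities, single crossing or
differentiability.

The printed statement can be read in several ways, and some readings are false. I
therefore spell out three points.
\begin{enumerate}
\item The distribution for one agent may depend on the others' reports, as the
notation of VB's first condition allows. Proposition~\ref{p:counter} shows that it
sometimes must.
\item Virtual surplus is maximized over monotone allocations, as in Problem
$\mathcal G'$ of VB's proof. Maximization profile by profile is valid in two
leading cases (Propositions~\ref{p:linear} and~\ref{p:two}), but not in general
(Proposition~\ref{p:counter}).
\item The coalition rule is held fixed, as it is in VB's proof. If one coalition is
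chosen before the reports, then with anonymity, a common reservation function and
a quota of at least two, the theorem also holds for the joint choice of coalition
and mechanism (Corollary~\ref{c:single}). If report-dependent rules are optimized
as well, the statement fails for every quota short of unanimity
(Proposition~\ref{p:free}).
\end{enumerate}
I do not address VB's Theorem~2, which concerns the composition of the coalition.

Section~\ref{s:lit} discusses earlier work. Sections~\ref{s:model}
and~\ref{s:sb} set up the problem, and Section~\ref{s:main} states the theorem.
Sections~\ref{s:impl} and~\ref{s:ext} examine the stronger readings, and
Section~\ref{s:concl} concludes. Appendix~\ref{s:proofs} contains the proofs. The
theorem depends only on the first three of them.

\section{Related Literature}\label{s:lit}

\subsection*{Type-dependent outside options}
Countervailing incentives were studied by \citet{ls} and \citet{mr}.
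\citet{jullien} represents the multiplier on the participation constraints as a
distribution over types, and \citet{ms} extend his control-theoretic analysis to
discontinuous objectives. \citet{kw} guess and verify multipliers. For linear
objectives, \citet{dm} use ironing and \citet{au} use extreme points. These
screening problems have a single privately informed agent.

\subsection*{Duality}
Viewing the optimum as a saddle point between the allocation and the worst-off
types is an idea I take from \citet{lw}, who study partnerships with interim
constraints. \citet{mz} develop a duality for multidimensional screening. The
mixing inequality in Step~3 below is adapted from the classical proof of the
minimax theorem under strict concavity; see \citet[Ch.~1]{karlin} and
\citet[Ch.~VI]{et}. The two lemmas are standard \citep{myerson,jullien}. I claim
none of these devices as new.

\subsection*{Closest contributions}
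The characterization is Jullien's for one agent and VB's for the present model.
VB obtains the multiplier by appeal to Jullien's argument and then applies Helly's
theorem to the allocation. With several agents and ex post constraints, however,
one needs a distribution for each profile of the others' reports, and all these
distributions interact through the common allocation. Here a single convex
minimization produces them all, and no result of either paper is used.

\section{Model}\label{s:model}

There are $n\ge2$ agents, forming a set $N$. The agenda-setter $a$ knows her value
$\theta_a$. The values of the agents in $A=N\setminus\{a\}$ are private and
independent, with distributions $F_i$ and densities $f_i$ on $T=[\lo,\hi]$. Write
$\Theta=T^A$, and let $\E$ denote expectation over $\Theta$. Sums run over $A$.

A level $g\ge0$ of the public good costs $g$. An agent who pays $t_i$ obtains
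$\theta_i\phi(g)-t_i$. The function $\phi$ is continuous, increasing and strictly
concave, with $\phi(0)=0$. I measure provision by $x=\phi(g)$. Its cost
$c=\phi^{-1}$ is continuous and strictly convex.

\begin{assumption}\label{a:bound}
Each $f_i$ is bounded away from zero. For
\[
K=\theta_a+\sum_i\sup_{s\in T}\Bigl(s+\frac{F_i(s)}{f_i(s)}\Bigr),
\]
the function $Ky-c(y)$ attains its maximum over $\phi(\mathbb R_+)$ at some
$\bar x$.
\end{assumption}

VB's densities are positive and log-concave on $T$, so they satisfy the first
part. The second part holds whenever $\phi'(g)\to0$. It says that the largest
virtual value calls for a finite level of provision, which VB presupposes in
defining the maximizer $\xi$ and the threshold $g_U^H$.\footnote{Some such
condition is needed. If $\phi(g)=g+\ln(1+g)$, $\theta_a>1$ and $\lo\ge0$, large
constant levels of provision give the agenda-setter an unbounded payoff.}

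Agent $i$'s reservation utility is $\vb_i$. In VB it is a smooth function of
$\theta_i$ and of a fixed status quo $g^\circ$. Here it may be any bounded Borel
function on $\Theta$ that is upper semicontinuous in $\theta_i$.

\section{Second-best Mechanisms}\label{s:sb}

A mechanism consists of a Borel allocation $x=\phi(g)$ and integrable Borel
transfers $(t_i)_{i\in A}$. Unspent revenue is wasteful, so the agenda-setter pays
$t_a=g-\sum_it_i$. Put
\[
W_i=\theta_ix-t_i,\qquad U_i=W_i-\vb_i,\qquad \Pi=\E[\theta_ax-t_a].
\]

\begin{definition}
A \emph{coalition rule} for the quota $q$ assigns to each $\theta$ a set
$Q(\theta)\subseteq N$ that contains $a$ and has at least $q$ members. Each set
$\{\theta:i\in Q(\theta)\}$ is Borel and has closed sections
$S_i(\theta_{-i})=\{s\in T:i\in Q(s,\theta_{-i})\}$.
\end{definition}

Closedness costs nothing in VB's model, because $U_i$ is continuous in $\theta_i$
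under incentive compatibility. Given $Q$, the problem is
\begin{equation}\tag{$\mathcal G_Q$}\label{G}
\begin{gathered}
\max\ \Pi\quad\text{subject to, for all }i\in A,\ \theta\in\Theta,\ s\in T,\\
W_i(\theta)\ge\theta_ix(s,\theta_{-i})-t_i(s,\theta_{-i}),\qquad
U_i(\theta)\ge0\ \text{ if }i\in Q(\theta).
\end{gathered}
\end{equation}
As in VB's proofs, no participation constraint is imposed on $a$ herself.

I treat \ref{G} both as it stands and in an \emph{anonymous version}, which adds
VB's Assumption~4. For a permutation $\pi$ of $A$, let
$\theta^\pi=(\theta_{\pi(j)})_{j\in A}$. Anonymity requires
$t_j(\theta^\pi)=t_{\pi(j)}(\theta)$ and $x(\theta^\pi)=x(\theta)$.\footnote{VB
states this for transfers only. For positive types the rest follows. Incentive
compatibility puts the increment of $x$ from $s$ to $s'>s$ between $\Delta t_i/s'$
and $\Delta t_i/s$. Refining partitions shows that the transfers determine $x$ up
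to a constant. So $x(\theta^\pi)-x(\theta)$ is constant, and it vanishes on the
diagonal. If $\lo=0$, this leaves out only a null set of profiles.}

Under anonymity, agent $i$ at $\theta$ inherits the participation constraint of
agent $j$ at $\theta^\pi$ whenever $\pi(j)=i$. In that version I therefore count
$i$ as a member at $\theta$ if $j\in Q(\theta^\pi)$ for some such pair $(j,\pi)$.
I replace $\vb_i(\theta)$ by the largest of the corresponding numbers
$\vb_j(\theta^\pi)$, or by a common lower bound of the $\vb_j$ if there is none.
This preserves the feasible set and the regularity conditions, and makes $Q$ and
$\vb$ invariant under relabelling.

\begin{assumption}\label{a:member}
Every section $S_i(\theta_{-i})$ is nonempty.
\end{assumption}

This only excludes a degenerate case. If the sections are empty with positive
probability, an arbitrary fee can be charged there and no optimum exists. Empty
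sections of probability zero can be filled without changing the value.

\begin{lemma}\label{l:ic}
A mechanism is incentive compatible if and only if $x$ is nondecreasing in each
coordinate and, for all $i$ and $\theta$,
\begin{equation}\label{env}
W_i(\theta)=W_i(\lo,\theta_{-i})+\int_{\lo}^{\theta_i}x(s,\theta_{-i})\,ds.
\end{equation}
\end{lemma}

Let $X$ be the set of Borel functions $\Theta\to\phi(\mathbb R_+)$ that are
nondecreasing in each coordinate and, in the anonymous version, symmetric. Each is
bounded by its value at the top profile.

\section{Main Results}\label{s:main}

A \emph{multiplier} is a family $\gamma=(\gamma_i)_{i\in A}$ of Borel functions
$\Theta\to[0,1]$ such that, for almost every $\theta_{-i}$,
$\gamma_i(\cdot,\theta_{-i})$ is the distribution function of a probability
measure on $S_i(\theta_{-i})$. Let $\Gamma$ be the set of multipliers. For a
family of functions $h=(h_i)$, write
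\[
\langle h,\gamma\rangle=\sum_i\E\int_Th_i(s,\theta_{-i})\,
\gamma_i(ds,\theta_{-i}).
\]
The virtual value and the virtual surplus are
\[
\psi_\gamma(\theta)=\theta_a+\sum_i\Bigl(\theta_i-
\frac{\gamma_i(\theta)-F_i(\theta_i)}{f_i(\theta_i)}\Bigr),\qquad
\sigma(x,\gamma)=\E[\psi_\gamma x-c(x)]-\langle\vb,\gamma\rangle .
\]

\begin{lemma}\label{l:id}
If $x$ is bounded and \eqref{env} holds, then
$\Pi=\sigma(x,\gamma)-\langle U,\gamma\rangle$ for every $\gamma\in\Gamma$.
\end{lemma}

\begin{definition}
Let $D(\gamma)=\max_{x\in X}\sigma(x,\gamma)$, and let $\xi(\gamma)$ be the
maximizer.
\end{definition}

The proof of the theorem shows that $\xi(\gamma)$ exists and is unique up to null
sets.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:bound} and~\ref{a:member}, with or without anonymity,
\ref{G} has a solution. Its allocation and transfers are unique up to null sets. A
feasible mechanism is optimal if and only if there is $\gamma^*\in\Gamma$ such
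that
\begin{align*}
\cA\quad&\operatorname{supp}\gamma_i^*(d\theta_i,\theta_{-i})\subseteq
\{\theta_i:i\in Q(\theta),\ U_i(\theta)=0\}
&&\text{for every $i$ and almost every $\theta_{-i}$},\\
\cB\quad&\phi(g)=\xi(\gamma^*)&&\text{almost everywhere}.
\end{align*}
Any minimizer of $D$ over $\Gamma$ serves as $\gamma^*$, and the optimal payoff is
$\min D$.
\end{theorem}

The intuition is as follows. The number $D(\gamma)$ is what the agenda-setter
could earn if each agent's participation were required only on average under
$\gamma$. It is thus an upper bound on her payoff. If $\gamma$ gave weight to a
type who is not worst off, moving weight to a worst-off type would tighten the
bound. The tightest bound therefore satisfies $\cA$, and so it is attained.

\section{Implications}\label{s:impl}

\subsection{A Single Coalition}
VB's displayed program names one coalition for all profiles.

\begin{corollary}\label{c:single}
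Suppose that Assumption~\ref{a:bound} holds, $2\le q\le n$, mechanisms are
anonymous and $\vb_i=\vb(\theta_i)$ for a common function $\vb$. Let the
agenda-setter choose a mechanism and a single coalition. Then every coalition gives
the same feasible set as $Q\equiv N$, and Theorem~\ref{t:main} with $Q\equiv N$
describes the unique optimal mechanism.
\end{corollary}

Indeed, every agent inherits the constraints of any one member. With different
reservation functions, the theorem applies to each of the finitely many coalitions,
and the best of them solves the program.

\subsection{Linear Reservation Utility Profile}
For $k\le K$, let $\eta(k)$ maximize $ky-c(y)$ over $\phi(\mathbb R_+)$. This
function is continuous and nondecreasing, with values in $[0,\bar x]$. Say that
$\cB$ holds \emph{pointwise} if $\phi(g)=\eta(\psi_{\gamma^*})$ almost everywhere.
For a feasible mechanism this implies $\cB$. The next result recovers VB's
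Proposition~1, together with its multiplier.

\begin{proposition}\label{p:linear}
Suppose that Assumption~\ref{a:bound} holds, $q=n$, the densities are log-concave
and $\vb_i=\theta_i\phi(g^\circ)-g^\circ/n$. In the anonymous version, suppose
also that the densities are identical. Then Theorem~\ref{t:main}'s
characterization holds with $\cB$ read pointwise.
\end{proposition}

\subsection{Convex Reservation Utility Profile}
With one privately informed agent, an implementable reservation utility is convex.
The same proof then yields this case of Jullien's theorem.

\begin{proposition}\label{p:two}
Suppose that Assumption~\ref{a:bound} holds, $q=n=2$, the density is log-concave,
and $\vb$ is convex and differentiable. Then Theorem~\ref{t:main}'s
characterization holds with $\cB$ read pointwise.
\end{proposition}

This does not extend to three agents, even under unanimity.

\begin{proposition}\label{p:counter}
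Let $q=n=3$, $T=[0,1]$, $f_i(s)=e^s/(e-1)$, $\phi(g)=\sqrt{1+2g}-1$ and
$\vb_i=\phi(g^\circ)(\theta_i+\theta_i^2)/2$, with $\phi(g^\circ)=\theta_a=24$.
With or without anonymity, no multiplier satisfies $\cA$ and the pointwise form of
$\cB$ at the optimum. Nor does any multiplier with each $\gamma_i$ independent of
$\theta_{-i}$ satisfy $\cA$ and $\cB$.
\end{proposition}

The example meets all of VB's assumptions, with implementability understood agent
by agent, as in \citet{jullien}.

\section{Extensions}\label{s:ext}

\subsection{Coalitions Chosen after the Reports}
Suppose that the agenda-setter also chooses the rule $Q(\cdot)$. Equivalently, in
VB's model, she needs some $q-1$ other agents to consent at each profile. An
optimum of this larger problem is optimal for its own rule, so
Theorem~\ref{t:main} still supplies necessary conditions. Existence and sufficiency
do not carry over.

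\begin{proposition}\label{p:free}
Let the agenda-setter choose a coalition rule and an anonymous mechanism.
\begin{enumerate}
\item[(a)] If $q\le n-2$ or $q=1$, her payoff is unbounded.
\item[(b)] If $q=n-1\ge2$, there is an environment satisfying VB's assumptions in
which a feasible rule and mechanism satisfy $\cA$ and $\cB$, even pointwise, but
are not optimal.
\end{enumerate}
\end{proposition}

Part (a) shows that anonymity does not prevent the expropriation of a minority.
The victims can be singled out by the reports of the others.

\section{Conclusions}\label{s:concl}

For a given coalition rule, and under Assumptions~\ref{a:bound}
and~\ref{a:member}, the politician's problem reduces to minimizing one convex
function of the multiplier. Choosing the rule is a different problem, which for
$q\le n-2$ needs a further restriction, such as a cap on taxes. I have not
determined whether a best rule exists when $q=n-1\ge2$.

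\appendix
\section{Proofs}\label{s:proofs}

Besides textbook measure theory, the proof of the theorem uses two general facts.
\begin{enumerate}
\item[(H)] A real-valued, convex, lower semicontinuous function on a nonempty,
closed, bounded, convex subset of a Hilbert space attains its minimum
\citep[Corollary~3.23]{brezis}.
\item[(S)] Let $Y$ be a compact metric space, and let $C\subseteq T\times Y$ be
Borel with nonempty closed sections $C_y$. If $J:C\to\mathbb R$ is Borel and lower
semicontinuous on each section, there is a Borel function $\tau$ such that
$\tau(y)$ minimizes $J(\cdot,y)$ over $C_y$ for every $y$
\citep[Corollary~1]{bp}.
\end{enumerate}
Fact (S) serves only to choose a worst-off type measurably.

\subsection{Proof of Lemma~\ref{l:ic}}
Fix $\theta_{-i}$. Incentive compatibility says that, whenever $s<s'$,
\[
(s'-s)x(s)\le W_i(s')-W_i(s)\le(s'-s)x(s').
\]
These inequalities make $x$ nondecreasing, and summing them over ever finer
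partitions gives \eqref{env}. Conversely, monotonicity and \eqref{env} imply
them.\qed

\subsection{Proof of Lemma~\ref{l:id}}
Fix $\theta_{-i}$. By \eqref{env} and Fubini's theorem, every distribution
function $G$ on $T$ satisfies $\int W_i\,dG=W_i(\hi)-\int_TxG\,ds$. Subtract the
case $G=\gamma_i$ from the case $G=F_i$, average over $\theta_{-i}$, and sum over
$i$:
\[
\sum_i\E W_i=\E\Bigl[x\sum_i\frac{\gamma_i-F_i}{f_i}\Bigr]+\langle W,\gamma\rangle.
\]
Insert this and $W=U+\vb$ in
$\Pi=\E[(\theta_a+\sum_i\theta_i)x-c(x)-\sum_iW_i]$.\qed

\subsection{Proof of Theorem~\ref{t:main}}
Regard allocations and multipliers as elements of $L^2$. The set $\Gamma$ is
bounded and convex, and by (S) it contains a family of point masses. The function
$\sigma$ is strictly concave in $x$ and affine in $\gamma$.

\medskip\noindent\emph{Step 1: $\xi(\gamma)$ exists.}
Since $\psi_\gamma\le K$, replacing $x$ by $\min\{x,\bar x\}$ does not lower
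$\sigma$. So it suffices to maximize over $\bar X=\{x\in X:x\le\bar x\}$. This
convex set is closed: a convergent sequence has a subsequence that converges almost
everywhere, and the pointwise $\limsup$ of that subsequence lies in $\bar X$. On
$\bar X\times\Gamma$, the function $\sigma$ is bounded, and it is continuous in
$x$. Hence (H) gives a maximizer, which is unique in $X$ by strict concavity.

\medskip\noindent\emph{Step 2: $D$ has a minimizer.}
Let $\gamma^k\in\Gamma$ converge in $L^2$, and pass to a subsequence that converges
almost everywhere. Let $\gamma_i$ be the right-continuous version in $\theta_i$ of
$\limsup_k\gamma_i^k$, set equal to $1$ at $\hi$. For almost every $\theta_{-i}$,
the distributions $\gamma_i^k(\cdot,\theta_{-i})$ converge weakly to
$\gamma_i(\cdot,\theta_{-i})$. The sections $S_i$ are closed and $\vb_i$ is bounded
and upper semicontinuous. So the portmanteau theorem and Fatou's lemma give
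$\gamma\in\Gamma$ and
$\limsup_k\langle\vb,\gamma^k\rangle\le\langle\vb,\gamma\rangle$.

Thus $\Gamma$ is closed and each $\sigma(x,\cdot)$ is lower semicontinuous. Their
supremum $D$ is convex and lower semicontinuous, so it has a minimizer by (H). Let
$\gamma^*$ be any minimizer, and put $d=D(\gamma^*)$ and $x^*=\xi(\gamma^*)$.

\medskip\noindent\emph{Step 3: $\sigma(x^*,\gamma)\ge d$ for every
$\gamma\in\Gamma$.}
For $0<\varepsilon<1$, let
$x^\varepsilon=\xi\bigl((1-\varepsilon)\gamma^*+\varepsilon\gamma\bigr)$. Since $d$
is the minimum of $D$,
\begin{equation}\label{mix}
d\le(1-\varepsilon)\,\sigma(x^\varepsilon,\gamma^*)
+\varepsilon\,\sigma(x^\varepsilon,\gamma).
\end{equation}
We also have $\sigma(x^\varepsilon,\gamma^*)\le d$. So \eqref{mix} puts every
$x^\varepsilon$ in the closed convex set
$C=\{x\in\bar X:\sigma(x,\gamma)\ge d\}$. As $\sigma$ is bounded, \eqref{mix} also
gives $\sigma(x^\varepsilon,\gamma^*)\to d$ when $\varepsilon\to0$. By (H),
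$\sigma(\cdot,\gamma^*)$ therefore attains the value $d$ on $C$. Only $x^*$ attains
that value, so $x^*\in C$.

\medskip\noindent\emph{Step 4: some feasible mechanism earns $d$.}
Let $J_i(\theta)=\int_{\lo}^{\theta_i}x^*(s,\theta_{-i})\,ds-\vb_i(\theta)$. By
(S), choose a Borel minimizer $\tau_i(\theta_{-i})$ of $J_i(\cdot,\theta_{-i})$
over $S_i(\theta_{-i})$. Implement $x^*$ with the rents
\begin{equation}\label{rent}
U_i^*(\theta)=J_i(\theta)-J_i(\tau_i(\theta_{-i}),\theta_{-i}),
\end{equation}
that is, with the bounded transfers $t_i^*=\theta_ix^*-\vb_i-U_i^*$. This mechanism
is incentive compatible by Lemma~\ref{l:ic}, and $U_i^*\ge0$ on $S_i$. In the
anonymous version it is anonymous, because $x^*$, $Q$ and $\vb$ are invariant under
relabelling.

Let $\delta\in\Gamma$ consist of the point masses at the $\tau_i$. Then
$\langle U^*,\delta\rangle=0$, so Lemma~\ref{l:id} and Step~3 give
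$\Pi^*=\sigma(x^*,\delta)\ge d$.

\medskip\noindent\emph{Step 5: conclusion.}
By Lemma~\ref{l:id}, every feasible mechanism and every $\gamma\in\Gamma$ satisfy
\begin{equation}\label{gap}
D(\gamma)-\Pi=\bigl[D(\gamma)-\sigma(x,\gamma)\bigr]+\langle U,\gamma\rangle .
\end{equation}
Both terms on the right are nonnegative. The first vanishes exactly when $\cB$
holds for $\gamma$. The second vanishes exactly when $\cA$ does, because the zeros
in $S_i$ of the nonnegative lower semicontinuous function $U_i$ form a closed set.

A mechanism satisfying $\cA$ and $\cB$ thus attains the upper bound $D(\gamma)$ and
is optimal. By Step~4 and \eqref{gap}, the optimal payoff is $d$ and is attained.
Hence every optimum satisfies $\cA$ and $\cB$ with $\gamma^*$.

Finally, two optima have the same allocation almost everywhere, by $\cB$. For
almost every $\theta_{-i}$, their rents $U_i$ differ by a constant, by \eqref{env}.
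This constant is zero by $\cA$, so the transfers also agree almost everywhere.\qed

\subsection{Proof of Proposition~\ref{p:linear}}
By \eqref{gap}, a multiplier that works for one optimum works for all. So it
suffices to find one feasible mechanism satisfying $\cA$ and the pointwise form of
$\cB$.

For a log-concave density, $F/f$ is nondecreasing and $(1-F)/f$ is nonincreasing
\citep{bb}. Hence, for each constant $\alpha\in[0,1]$,
\begin{equation}\label{reg}
s+\frac{F(s)-\alpha}{f(s)}=s+(1-\alpha)\frac{F(s)}{f(s)}-\alpha\frac{1-F(s)}{f(s)}
\quad\text{is strictly increasing.}
\end{equation}
Write $\psi_\alpha$ for the virtual value with every $\gamma_i$ equal to $\alpha$.
Let $k^\circ$ be a subgradient of $c$ at $x^\circ=\phi(g^\circ)$. Solve
$\psi_\lambda(\theta)=k^\circ$ for $\lambda$, and clip the solution to $[0,1]$. By
\eqref{reg}, both $\lambda(\theta)$ and
\[
x=\eta(\psi_\lambda)=\eta\bigl(\operatorname{median}\{\psi_1,k^\circ,\psi_0\}\bigr)
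\]
are nondecreasing in $\theta$. Moreover, $x\le x^\circ$ where $\lambda<1$, and
$x\ge x^\circ$ where $\lambda>0$.

Let $\gamma_i$ be the right-continuous version of $\lambda$ in $\theta_i$, set
equal to $1$ at $\hi$. To the left of a point of its support we have $\lambda<1$,
and to the right we have $\lambda>0$. Such a point therefore minimizes
$\int_{\lo}^{\theta_i}(x-x^\circ)\,ds$. So implementing $x$ as in \eqref{rent}
gives $\cA$. With identical densities, this mechanism is anonymous.\qed

\subsection{Proof of Proposition~\ref{p:two}}
Drop monotonicity: let $X$ consist of all bounded Borel allocations, and replace
incentive compatibility by \eqref{env}. The proof of Theorem~\ref{t:main} is
otherwise unchanged. It gives $\gamma^*$, the allocation
$x=\eta(\psi_{\gamma^*})$, and a rent $U\ge0$ that vanishes on the support of
$\gamma^*$. It remains to show that $x$ is nondecreasing on $(\lo,\hi)$; it can
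then be extended to the endpoints by limits.

On that interval $f$ is continuous and $\gamma^*$ is right-continuous and
nondecreasing. Hence $x(s-)\ge x(s)=x(s+)$. At an interior zero of $U$, the
one-sided derivatives of $U$ give $x(s-)\le\vb'(s)\le x(s+)$. So $x$ is continuous
there and equals $\vb'(s)$. On each interval where $U>0$, the function $\gamma^*$
is constant, so $x$ is continuous and, by \eqref{reg}, nondecreasing. Since $\vb'$
is nondecreasing, $x$ is nondecreasing throughout.\qed

\subsection{Proof of Proposition~\ref{p:counter}}
Write profiles as $(s,u)$, and let $h=1/f$, which is strictly decreasing and less
than $2$. Let the optimum satisfy $\cA$ and $\cB$ with $\gamma$. By uniqueness, $x$
is symmetric almost everywhere.

Since $c(x)=x+x^2/2$, the pointwise maximizer is $\psi_\gamma-1$, which lies in
$[19,29]$. Clipping to this interval preserves $X$ and does not lower $\sigma$, so
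$19\le x\le29$ almost everywhere. Participation at $s=0$ and $s=1$ now gives, for
almost every $u$ and all $0<s<1$,
\[
W_1(s,u)\ge24s-5\min\{s,1-s\}>24s-12s(1-s)=\vb(s).
\]
By $\cA$, then, $\gamma_1(s,u)=\alpha_1(u)$ for $s<1$. Likewise
$\gamma_2(s,u)=\alpha_2(s)$ for $u<1$. Put $\alpha=(\alpha_1+\alpha_2)/2$ and
$b(s)=s+F(s)h(s)$. I claim that either of the two readings implies
\begin{equation}\label{form}
x(s,u)=23+b(s)+b(u)-\alpha(u)h(s)-\alpha(s)h(u)\quad\text{almost everywhere.}
\end{equation}
If $\cB$ holds pointwise, average the equation $x=\psi_\gamma-1$ with its
transpose. If instead the $\alpha_i$ are constant, the right side of \eqref{form}
maximizes $\sigma(\cdot,\gamma)$ among symmetric functions. It lies in $X$ by
\eqref{reg}, so it equals $x$.

To refute \eqref{form}, consider the nondecreasing function
$M(u)=\int_0^1x(s,u)\,ds$. We have $M(u)-24=U_1(1,u)-U_1(0,u)$, and similarly for
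agent~2. So $\cA$ gives, almost everywhere, $\alpha=1$ where $M>24$ and $\alpha=0$
where $M<24$.

Suppose first that $M=24$ on a nondegenerate interval $I$. Monotonicity and
symmetry make $x$ almost everywhere constant on $I^2$. Take the alternating sum of
\eqref{form} over the corners of a rectangle in $I^2$. It gives
$\rho(s,s')+\rho(u,u')=0$ almost everywhere, where
\[
\rho(s,s')=\frac{\alpha(s)-\alpha(s')}{h(s)-h(s')}.
\]
Hence $\rho=0$, and $\alpha$ is almost everywhere constant on $I$. But then
\eqref{form} is strictly increasing on $I^2$ by \eqref{reg}, a contradiction.

Otherwise $\alpha(u)=\mathbf 1\{u>u_0\}$ almost everywhere, for some
$u_0\in[0,1]$. If $0<u_0<1$, then \eqref{form} jumps down at $u_0$, contradicting
monotonicity. If $u_0=1$, then $x\ge23+s+u$, so $M(u)>24$ for $u>1/2$,
contradicting $\alpha=0$. If $u_0=0$, then $x\le23+s+u$, so $M(u)<24$ for $u<1/2$,
contradicting $\alpha=1$.\qed

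\subsection{Proof of Proposition~\ref{p:free}}
(a) If $q=1$, charge everyone in $A$ an arbitrary fee. If $q\le n-2$, fix $n-2$
disjoint nondegenerate intervals in $T$. Call $i$ \emph{exposed} if each interval
contains exactly one of the other $n-2$ reports. This event has positive
probability and depends symmetrically on $\theta_{-i}$ alone.

If $i$ is exposed, another agent $j$ can be exposed only if $\theta_i$ lies in the
interval containing $\theta_j$. So at most two agents are exposed at any profile.
Let $B$ be an upper bound on all the $\vb_i$, and set
\[
g=0,\qquad t_i=-B+L\,\mathbf 1\{i\text{ is exposed}\}.
\]
This mechanism is anonymous and incentive compatible. At least $n-3\ge q-1$ agents
of $A$ are unexposed, and they consent. The payoff tends to infinity with $L$.

(b) Take uniform types on $[0,1]$, $\phi(g)=\sqrt{1+2g}-1$, $\theta_a=n+1$, and
$\vb_i=\theta_i\phi(g^\circ)$ with $g^\circ=0$. Let $Q(\theta)$ omit an agent only
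if that agent alone has the highest type in $A$. Set
\[
x=1+2\sum_i\theta_i,\qquad
U_i(\theta)=\int_0^{\theta_i}x(s,\theta_{-i})\,ds,\qquad\gamma_i\equiv1 .
\]
Type $0$ always belongs to the coalition and has zero rent, and $x=\psi_\gamma-1$.
So $\cA$ holds, and $\cB$ holds pointwise.

Now raise $t_i$ by $U_i(\min_{j\in A\setminus\{i\}}\theta_j,\theta_{-i})$. This
amount is almost surely positive and does not depend on $\theta_i$. The new
mechanism is anonymous and incentive compatible, and only an agent who alone has
the lowest type dissents. It therefore meets the quota and earns strictly
more.\qed

\end{document}
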